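# From a moving target to a fixed parameter: selection and extension theorems for bounded real-valued estimands

Claude

*Autonomous unpublished manuscript*

## Abstract

Attach to each distribution in an arbitrary statistical model a closed interval of acceptable answers, all contained in $[0,1]$. Suppose that an estimator based on i.i.d. data comes within $r_n$ of this interval with probability at least $3/4$, uniformly over the model, where $r_n$ decreases to zero and $\sqrt n\,r_n$ is non-decreasing. Its target may change with the sample size and with the data. We prove that there is then one fixed parameter, acceptable throughout the model, that can be estimated at rate $r_n$ uniformly over *all* distributions. No logarithmic factor is lost, even at rate $n^{-1/2}$.

If the estimator is uniformly asymptotically normal around its moving target at rate $n^{-1/2}$, with bounded variance, the fixed parameter can be chosen to admit asymptotic confidence intervals of Wald type that are honest over all distributions. In particular, a bounded semi-parametric parameter with a uniformly asymptotically linear estimator, whose influence curves are uniformly square integrable, extends to all distributions with the same influence curve on the model.

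The selection theorem fails for convex sets in the plane. We illustrate the results with the variable importance of a continuous exposure.

## 1 Introduction

Suppose that one observes independent copies of $O=(W,X,Y)$ and wants one number describing how the response $Y$ depends on the exposure $X$, given the covariates $W$. Under the semi-parametric model $E_P(Y|X,W)=\beta X+\eta(W)$, that number is $\beta$. Chambaz, Neuvial and van der Laan [4] objected that $\beta$ loses its meaning when the model fails. For an exposure with an atom at $0$, they proposed instead

$$\Psi^{\rm VI}(P)=\frac{E_P\{X(Y-E_P(Y|X=0,W))\}}{E_P\{X^2\}}.\tag{1}$$

They compared it with a second non-parametric extension of $\beta$, the one implicitly targeted by a semi-parametric estimator. The latter can be written

$$b(P)=\frac{E_P\{{\rm Cov}_P(X,Y|W)\}}{E_P\{{\rm Var}_P(X|W)\}}.\tag{2}$$

Replacing a model coefficient by a model-free parameter has since become a general program [3, 18].

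A parameter that is defined everywhere need not be estimable everywhere. Inference on (1) or (2) requires assumptions on nuisance parameters [14], sometimes more than inference on $\beta$ did. A common response is to let the target depend on the sample size or on the data [8]. One then gives up what the program was meant to provide: a fixed feature of $P$ that different studies all estimate.

Is there always an extension that is no harder to estimate than the original parameter? Can it be required to stay interpretable, for instance as an average of covariate-specific slopes? Can a moving target be easier to estimate than every fixed one?

We answer these questions whenever the requirements on the parameter take the form $l(P)\le\Psi(P)\le u(P)$, with bounded $l$ and $u$, for $P$ in some model. Nothing is assumed about the model, the sample space or the regularity of $l$ and $u$.

- If acceptable answers can be approached uniformly at a rate $r_n$, with $\sqrt n\,r_n$ non-decreasing, then a fixed acceptable parameter can be estimated at that rate under all distributions (Theorem 1).
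- If a moving acceptable target admits uniformly asymptotically normal root-$n$ estimation, then so does a fixed acceptable parameter, under all distributions. Where $l=u$ and the original estimator is asymptotically linear, its influence curve is preserved (Theorem 2).
- In dimension two, a moving target can be estimable at rate $n^{-1/2}$ while no fixed one is uniformly consistently estimable (Proposition 1).

**Related works.** The extensions in [1, 3, 4, 18] are built for particular classes of models, and are estimated under additional regularity conditions. Newey [11] computes influence curves from the limit of an estimator under misspecification, assuming that this limit exists and is differentiable. Van der Laan, Carone, Luedtke and van der Laan [16] pass from a data-adaptive target to a fixed one when the former approximates a given oracle target closely enough. Donoho and Liu [7] convert tests into an estimator of a given functional. Here no functional is given, and neither the moving target nor its estimator needs to converge. We know of no earlier general existence result of this kind. Its topological counterpart is the passage from approximate to continuous selections [6].

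Section 2 formulates the problem, and Section 3 describes the constructions. Their properties are stated in Section 4. Section 5 returns to variable importance. The proofs are in the appendix.

Throughout, $\mathcal P$ is the set of all probability distributions on a measurable space $\mathcal O$. The observations $O_1,\dots,O_n$ are i.i.d. from $P$, with empirical measure $P_n$. We write $Pf=\int f\,dP$ and $L_0^2(P)=\{f\in L^2(P):Pf=0\}$. The norm $\|\cdot\|_q$ is the $L^q$ norm under $P$ or its products, and $d(x,I)$ is the distance from $x$ to the set $I$.

## 2 Specifications and their selections

A *specification* consists of a model $\mathcal M\subset\mathcal P$ and, for each $P\in\mathcal M$, a non-empty interval $I(P)=[l(P),u(P)]\subset[0,1]$. By rescaling, any bounded interval can replace $[0,1]$. A *selection* is a map $\Psi:\mathcal P\to\mathbb R$ such that $\Psi(P)\in I(P)$ for all $P\in\mathcal M$.

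If $I(P)=\{\beta(P)\}$, a selection is a non-parametric extension of $\beta$. If $I(P)$ runs from the smallest to the largest covariate-specific effect, a selection is a summary that never reverses a sign shared by all these effects. Section 5 uses the set of average effects in sufficiently large subpopulations.

A *rate* is a non-increasing sequence $r_n\to0$ such that $r_1\ge1$ and $\sqrt n\,r_n$ is non-decreasing. Examples are $Kn^{-a}$ with $K\ge1$ and $0<a\le1/2$. Our first condition concerns tests only.

**Condition (T).** For all $n\ge1$ and $t\in[0,1]$ there is a test $\phi_{n,t}:\mathcal O^n\to[0,1]$ such that, for every $P\in\mathcal M$,

$$E_P\phi_{n,t}\le1/4\ \text{ if }l(P)\ge t,\qquad E_P\phi_{n,t}\ge3/4\ \text{ if }u(P)<t-r_n.$$

It holds if some estimator satisfies $P\{d(T_n,I(P))\le r_n/2\}\ge3/4$ on $\mathcal M$: take $\phi_{n,t}=\mathbf 1\{T_n<t-r_n/2\}$.

Our second condition describes asymptotically unbiased root-$n$ estimation of a moving target.

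**Condition (W).** There are estimators $T_n$, a constant $K$ and a sequence $\epsilon_n\to0$ in $(0,1]$ with the following property. For every $n$ and $P\in\mathcal M$, possibly on an enlarged probability space,

$$T_n=\psi_{n,P}+n^{-1/2}(G_{n,P}+R_{n,P}),$$

where $\psi_{n,P}\in I(P)$ almost surely, $EG_{n,P}=0$, $EG_{n,P}^8\le K$ and $P(|R_{n,P}|>\epsilon_n)\le\epsilon_n$.

The target $\psi_{n,P}$ may be random and may depend arbitrarily on the other terms. Condition (W) holds if the Prokhorov distance from the law of $\sqrt n(T_n-\psi_{n,P})$ to a centered Gaussian law of bounded variance tends to zero uniformly on $\mathcal M$. Indeed, two laws at Prokhorov distance less than $\epsilon$ can be coupled so as to differ by more than $\epsilon$ with probability at most $\epsilon$ [15]. In particular, (W) covers the sample-split targets of [8] whenever the fold-specific targets are acceptable and the central limit theorem holds in this uniform sense.

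## 3 Overview of the construction

### 3.1 Initial selection

Assume (T). We may take $\phi_{n,0}=0$. For $j\ge1$, set

$$m_j=\min\{m:r_m\le2^{-j}\},\qquad S_j=2^{-j}\mathbb Z\cap[0,1].$$

For $t\in[0,1]$, let $t_j$ be the largest element of $S_j$ not exceeding $t$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[1/4,1/2]$. For $P\in\mathcal P$ and $s\in S_j$, define

$$L_{j,s}=s+2^{-j}\{1+20(\xi_j-E_P\phi_{m_j,s})\},$$

and then

$$\Gamma=\sup_{t\in[0,1]}\ \inf_{j\ge1}L_{j,t_j},\qquad \widetilde\Psi(P)=E_\xi\Gamma.\tag{3}$$

If $r_n>1/2$, estimate $\widetilde\Psi(P)$ by $\widetilde\psi_n=1/2$. Otherwise, let $J=\max\{j:m_j\le n\}$. For $j\le J$, define $\widehat L_{j,s}$ by replacing $E_P\phi_{m_j,s}$ with the average of the test over $\lfloor n/m_j\rfloor$ disjoint blocks of observations. Set

$$\widehat\Gamma_J=\max_{t\in[0,1]}\ \min_{j\le J}\widehat L_{j,t_j},\qquad\widetilde\psi_n=E_\xi\widehat\Gamma_J.$$

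Formula (3) is modeled on McShane's extension formula [10]. Random thresholds are also used to make algorithms replicable at a given accuracy [9]. Here they serve to break ties between scales. When $r_n\asymp n^{-1/2}$, each of the roughly $\log n$ scales can carry an error of order $n^{-1/2}$, so neither the sum nor the maximum of these errors gives the right rate. In (3), only one scale contributes to first order.

### 3.2 Updating the initial selection

Now assume (W). By Markov's inequality, (T) holds with $r_n=K'/\sqrt n$ for some $K'$; for the first few $n$ one uses a constant estimator. Let $\widetilde\Psi$ and $\widetilde\psi_n$ be as above. Theorem 1 will show that

$$Z_m=\sqrt m(\widetilde\psi_m-\widetilde\Psi(P))$$

has bounded eighth moment, uniformly in $m$ and $P\in\mathcal P$. However, $\widetilde\Psi$ may have kinks, which prevent centered Gaussian limits. We remove them in two steps.

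**First step: smooth approximate selections.** Choose $A$ so large that $\kappa(t)=A(1+t)^{-8}$ satisfies

$$P(|G_{m,P}-Z_m|>t-1)\le\kappa(t)/2\qquad(t\ge0,\ m\ge1,\ P\in\mathcal M).\tag{4}$$

Define a smooth cap on probabilities by

$$\chi_t(p)=\int_0^p\min\{1,(2-x/\kappa(t))_+\}\,dx.$$

Let $V_m=\sqrt m(T_m-\widetilde\psi_m)$, $h_t^\pm=\mathbf 1\{\pm V_m>t\}$ and $p_t^\pm=E_Ph_t^\pm$. For $P\in\mathcal P$, set

$$f_m(P)=E_P\widetilde\psi_m+m^{-1/2}\int_0^\infty\{\chi_t(p_t^+)-\chi_t(p_t^-)\}\,dt.\tag{5}$$

Without the caps, this would formally equal $E_PT_m$. For $n\ge m$, let $\widehat f_{m,n}$ be obtained by replacing each expectation in (5) with the corresponding $U$-statistic.

**Lemma 1.** *Assume (W).*

*(i) The quantity $\delta_m=\sup_{P\in\mathcal M}d(f_m(P),I(P))$ is $o(m^{-1/2})$.*

*(ii) There are functions $\dot f_m(P)\in L_0^2(P)$, a constant $C$, and a non-decreasing function $\Delta$ with $\Delta(0+)=0$, such that for all $n\ge m$ and $P\in\mathcal P$,*

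$$\|\dot f_m\|_2\le C,\qquad\|\dot f_m\|_4\le Cm^{1/4},\qquad\sqrt n\|\widehat f_{m,n}-f_m\|_2\le C,$$

$$\sqrt n\|\widehat f_{m,n}-f_m-P_n\dot f_m\|_1\le\Delta(m/n).$$

*(iii) Let $P\in\mathcal M$ satisfy $I(P)=\{\beta\}$ and $T_n=\beta+P_nD+o_P(n^{-1/2})$ for some $D\in L^2_0(P)$. Then $\|\dot f_m(P)-D\|_2\to0$.*

**Second step: gluing.** The sequence $f_m(P)$ need not converge. We follow it through increasingly small corrections.

For $0<a<1$, let $m(a)$ be the least integer $m\ge1/a$ with $\delta_m\le a/2$. By Lemma 1(i),

$$\gamma(a)=\sup_{0<a'\le a}a'^2m(a')\longrightarrow0\qquad(a\to0).$$

Choose $a_0$ with $\gamma(a_0)\le e^{-8}$, and define recursively

$$N_j=\tfrac18\log\frac1{\gamma(a_{j-1})},\qquad a_j=a_{j-1}e^{-N_j}\qquad(j\ge1).$$

Let $k_j=m(a_{j+1})$ for $j\ge0$. The sequences $N_j\ge1$ and $k_j$ are non-decreasing and tend to infinity. Moreover,

$$k_ja_{j-1}^2\le\gamma(a_j)e^{4N_{j+1}}=\gamma(a_j)^{1/2}\longrightarrow0.\tag{6}$$

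Introduce the logarithmic cut-off and its primitive,

$$w_j(x)=\min\Big\{1,\frac1{N_j}\log_+\frac{a_{j-1}}{|x|}\Big\},\qquad\Lambda_j(x)=\int_0^xw_j(y)\,dy.$$

Then $\Lambda_j$ is the identity on $[-a_j,a_j]$, and $|\Lambda_j|\le a_{j-1}/N_j$. Define

$$F_0=f_{k_0},\qquad F_j=F_{j-1}+\Lambda_j(f_{k_j}-F_{j-1}),\qquad\Psi=\lim_{j\to\infty}F_j.\tag{7}$$

The limit is uniform on $\mathcal P$.

To estimate it, let $J_n=\min\{j:a_j\le n^{-1/2}\}$. If $J_n\ge1$, then $k_{J_n}\le n$ by (6). Run recursion (7) with $\widehat f_{k_j,n}$ in place of $f_{k_j}$, and set $\widehat\psi_n=\widehat F_{J_n}$. For the finitely many $n$ with $J_n=0$, set $\widehat\psi_n=0$.

## 4 Rates of convergence and asymptotics

### 4.1 On the rate of a fixed selection

**Theorem 1** (selection). *Let a specification satisfy (T) for a rate $r_n$. Then $\widetilde\Psi:\mathcal P\to[0,1]$ is a selection. There is an absolute constant $C$ such that, for all $n\ge1$ and $q\ge1$,*

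$$\sup_{P\in\mathcal P}\|\widetilde\psi_n-\widetilde\Psi(P)\|_q\le C\sqrt q\;r_n.$$

The error is therefore sub-Gaussian at every sample size and under every distribution. Conversely, the conclusion implies (T) with a constant multiple of $r_n$. So, up to absolute constants, the same rates are attainable in the following three problems:

1. testing $l(P)\ge t$ against $u(P)<t-r_n$ within $\mathcal M$;
2. producing a number close to $I(P)$ within $\mathcal M$;
3. estimating some fixed selection over all of $\mathcal P$.

This equivalence is special to real-valued targets.

**Proposition 1.** *In the Bernoulli model with parameter $p\in[0,1]$, there are non-empty compact convex sets $I(p)\subset[-1,1]^2$ and estimators $T_n$ such that*

$$P\{d(T_n,I(p))\le6/\sqrt n\}\ge3/4\quad\text{for all }n\text{ and }p,$$

*while no selection of $I$ has a uniformly consistent estimator.*

### 4.2 Asymptotic normality and efficiency

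**Theorem 2** (asymptotic normality). *Let a specification satisfy (W). Then the parameter $\Psi$ in (7) is a bounded selection, and the following statements hold.*

*(a) There are functions $D_n(P)\in L_0^2(P)$, $P\in\mathcal P$, such that*

$$\sup_{P\in\mathcal P}\sqrt n\,\|\widehat\psi_n-\Psi(P)-P_nD_n(P)\|_1\to0.$$

*Moreover, $\sigma_n(P)=\|D_n(P)\|_2$ is bounded in $n$ and $P$, and $\sup_{P\in\mathcal P}PD_n(P)^4=o(n)$.*

*(b) There are estimators $\widehat\sigma_n$ with $\sup_{P\in\mathcal P}\|\widehat\sigma_n-\sigma_n(P)\|_1\to0$. Let $\tau\in(0,1)$ and let $z$ be the standard Gaussian $(1-\tau/2)$-quantile. For some deterministic sequence $\eta_n\to0$,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\Big\{|\widehat\psi_n-\Psi(P)|\le\frac{z\widehat\sigma_n+\eta_n}{\sqrt n}\Big\}\ge1-\tau.$$

*(c) Let $P\in\mathcal M$ satisfy $I(P)=\{\beta\}$ and $T_n=\beta+P_nD+o_P(n^{-1/2})$ for some $D\in L^2_0(P)$. Then $\|D_n(P)-D\|_2\to0$, so that $\widehat\psi_n=T_n+o_P(n^{-1/2})$. Furthermore, $\Psi$ is pathwise differentiable at $P$ in the model $\mathcal P$, with efficient influence curve $D$, and $\widehat\psi_n$ is regular at $P$.*

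The term $\eta_n$ accounts for distributions at which $\sigma_n(P)$ is close to zero. Statement (a) gives uniform asymptotic normality, and hence implies (W). Condition (W) is thus necessary and sufficient for the existence of a selection and an estimator satisfying (a) and (b).

### 4.3 Non-parametric extensions of a semi-parametric parameter

**Corollary 1** (extension). *Let $\beta:\mathcal M\to[0,1]$ be a parameter on an arbitrary model.*

*(i) Suppose that $P\{|T_n-\beta(P)|\le r_n\}\ge3/4$ for all $n$ and $P\in\mathcal M$, where $r_n$ is a rate. Then $\beta$ has an extension to $\mathcal P$ whose minimax root mean squared error over $\mathcal P$ is at most $Cr_n$, with $C$ absolute.*

*(ii) Suppose that $T_n=\beta(P)+P_nD(P)+o_P(n^{-1/2})$ uniformly on $\mathcal M$, where $D(P)\in L_0^2(P)$ and*

$$\lim_{M\to\infty}\sup_{P\in\mathcal M}P\big[D(P)^2\mathbf 1\{|D(P)|>M\}\big]=0.$$

*Then $\beta$ has an extension to $\mathcal P$ satisfying (a) and (b) of Theorem 2, and satisfying (c) with $D=D(P)$ at every $P\in\mathcal M$.*

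Both parts follow by taking $I(P)=\{\beta(P)\}$. In (ii), Lindeberg's theorem gives the uniform asymptotic normality that implies (W).

If $T_n$ in (ii) attains the semi-parametric efficiency bound of $\mathcal M$, then so does $\widehat\psi_n$. Efficiency within the model is therefore compatible with honest inference on a fixed parameter under arbitrary misspecification.

This does not contradict impossibility results such as [14], which concern a prescribed functional. Outside $\mathcal M$, our extension is determined by the construction. Its freedom there is limited, however. Suppose that a bounded parameter has mean absolute error $O(n^{-1/2})$ uniformly over $\mathcal P$. Le Cam's two-point inequality, applied with $n$ of the order of the inverse squared Hellinger distance, shows that it is Lipschitz for that distance. So two root-$n$ extensions differ at $P$ by at most a constant times the Hellinger distance from $P$ to $\mathcal M$.

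These are existence results. The selections depend on the tests or estimators from which they are built, and we make no claim of computational efficiency. Pathwise differentiability is asserted only at the points described in Theorem 2(c).

## 5 Application

Corollary 1 applies to (1) on any class of distributions where that parameter is bounded, the expansion of the targeted estimator in [4, Corollary 1] is uniform, and its influence curves are uniformly square integrable. We now give an example in which no such expansion can hold.

Let $O=(W,X,Y)\in[0,1]^d\times[-1,1]^2$. Write $g(W)=P(X=0|W)$ and $\theta_0(W)=E_P(Y|X=0,W)$. Fix $\alpha>d/2$, $B\ge1$ and $0<c\le1/24$. Let $\mathcal M_\alpha$ consist of the distributions such that:

- $W$ has a Lebesgue density bounded by $B$;
- $g(W)>0$ almost surely, and $E_P\{g(W)X^2\}\ge c$;
- $\theta_0$ has a version in the Hölder ball of order $\alpha$ and radius $B$ on $[0,1]^d$.

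There is no uniform lower bound on $g$. No smoothness is imposed on the law of $(W,X)$, or on the regression at non-zero exposures.

For measurable $\omega:[0,1]^d\to[0,1]$, set

$$\Psi_\omega(P)=\frac{E_P\{\omega(W)X(Y-\theta_0(W))\}}{E_P\{\omega(W)X^2\}}.$$

This is the measure (1) in the subpopulation that retains each unit with probability $\omega(W)$; see [5, 12] for such targets with binary exposures. It equals $\beta$ whenever the semi-parametric model holds.

**Corollary 2.** *Neither $\Psi^{\rm VI}$ nor $b$ has a uniformly consistent estimator on $\mathcal M_\alpha$. Nevertheless, there are $c'>0$ and a parameter $\Psi:\mathcal P\to\mathbb R$, with estimators satisfying (a) and (b) of Theorem 2, such that for every $P\in\mathcal M_\alpha$,*

$$\Psi(P)=\Psi_{\omega_P}(P)\quad\text{for some }\omega_P\text{ with }E_P\{\omega_P(W)X^2\}\ge c'.$$

The subpopulation has mass at least $c'$, and it depends on neither the sample nor its size. It may depend on all of $P$, including the law of the response. We estimate its variable importance, not the function $\omega_P$.

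## A Appendix

The letter $C$ denotes constants that may change from line to line. They never depend on $P$ or on a sample size. In Section A.2 they are absolute.

### A.1 Bounds for U-statistics

For $h\in L^2(P^m)$ and $n\ge m$, let $U_nh$ be the average of $h$ over all ordered $m$-tuples of observations with distinct indices. Set

$$\nabla h(o)=\sum_{i=1}^m\{E_P(h|O_i=o)-E_Ph\}.$$

**Lemma 2.** *With ${\rm sd}(h)=\|h-E_Ph\|_2$,*

$$\|U_nh-E_Ph\|_2\le\sqrt{m/n}\;{\rm sd}(h),\qquad\|U_nh-E_Ph-P_n\nabla h\|_2\le(m/n)\,{\rm sd}(h),$$

$$\|\nabla h\|_2\le\sqrt m\;{\rm sd}(h),\qquad\|\nabla h\|_4\le2m^{3/4}\|h-E_Ph\|_4.$$

*Proof.* The first three bounds are classical, and underlie the smoothing effect of subsample averaging [2]. Symmetrizing $h$ changes neither $U_nh$ nor $\nabla h$, and does not increase its variance. Let $v_i$ be the variance of the part of order $i$ in the Hoeffding decomposition of the symmetrized $h$ [17, Chapters 11–12]. The corresponding part of $U_nh$ has variance

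$$v_i\binom mi\Big/\binom ni\le v_i(m/n)^i.$$

The part of order one is $P_n\nabla h$. This gives the three bounds.

The linear map $\nabla$ has norm at most $\sqrt m$ between the $L^2$ spaces and at most $2m$ between the $L^\infty$ spaces. It annihilates constants. The last bound follows by Riesz–Thorin interpolation. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* The definition of $L_{j,s}$ gives

$$|L_{j,s}-s|\le14\cdot2^{-j},\qquad|L_{j,t_j}-t|\le15\cdot2^{-j}.\tag{8}$$

Hence $\inf_jL_{j,t_j}\le t$, and $\Gamma\le1$. Taking $t=0$ shows that $\Gamma\ge0$.

*Step 1: $\widetilde\Psi$ is a selection.* Let $P\in\mathcal M$. For $t=l(P)$ we have $E_P\phi_{m_j,t_j}\le1/4\le\xi_j$. Thus $L_{j,t_j}\ge t_j+2^{-j}\ge t$ for every $j$, and $\Gamma\ge l(P)$.

For $t>u(P)$, choose $j\ge1$ with $2\cdot2^{-j}\le t-u(P)<4\cdot2^{-j}$. Then

$$t_j>u(P)+2^{-j}\ge u(P)+r_{m_j}.$$

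So $E_P\phi_{m_j,t_j}\ge3/4$, and $L_{j,t_j}\le t-4\cdot2^{-j}<u(P)$. For $t\le u(P)$, we already know that $\inf_jL_{j,t_j}\le u(P)$. Thus $\Gamma\in I(P)$ for every $\xi$.

*Step 2: truncation.* From now on, $P\in\mathcal P$ is arbitrary. Put $\Gamma_J=\max_t\min_{j\le J}L_{j,t_j}$. By (8),

$$0\le\Gamma_J-\Gamma\le30\cdot2^{-J}.\tag{9}$$

As this holds for every $J$, the variable $\Gamma$ is measurable in $\xi$.

The theorem is immediate if $r_n>1/2$. Otherwise the index $J$ of Section 3.1 satisfies $2^{-J}<2r_n$.

Since $r_1\ge1$, we have $m_j\ge2$ and $r_{m_j}\ge r_{m_j-1}/\sqrt2>2^{-j}/\sqrt2$. Consequently $2^{-j}\sqrt{m_j/n}\le\sqrt2\,r_n$ for $j\le J$. By Hoeffding's inequality, the errors $e_{j,s}=|\widehat L_{j,s}-L_{j,s}|$ satisfy

$$e_{j,s}\le20\cdot2^{-j},\qquad\|e_{j,s}\|_q\le C\sqrt q\,r_n.\tag{10}$$

They do not depend on $\xi$.

*Step 3: only near-ties matter.* Set

$$\delta=\max_{j\le J,\,s\in S_j}(e_{j,s}-|L_{j,s}-\Gamma_J|)_+.$$

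For every $t$ there is $j\le J$ with $L_{j,t_j}\le\Gamma_J$, and then $\widehat L_{j,t_j}\le\Gamma_J+\delta$. For a maximizing $t$, every $j\le J$ satisfies $L_{j,t_j}\ge\Gamma_J$, and then $\widehat L_{j,t_j}\ge\Gamma_J-\delta$. Therefore

$$|\widehat\Gamma_J-\Gamma_J|\le\delta\le\sum_{j\le J}\sum_{s\in S_j}e_{j,s}\mathbf 1\{|L_{j,s}-\Gamma_J|\le e_{j,s}\}.\tag{11}$$

*Step 4: near-ties between scales are rare.* Consider the following events, which concern $\xi$ only:

$$A_j=\{\Gamma_J=L_{j,s}\text{ for some }s\in S_j\},\qquad B_{j,s}=\{|s-\Gamma_J|\le39\cdot2^{-j}\}.$$

Put $\pi_{j,s}=\Pr_\xi(A_j\cap B_{j,s})$ and $\rho_{j,s}=\Pr_\xi(B_{j,s})$. The events $A_j$ are disjoint up to null sets, because the $\xi_j$ are independent and continuous. For each $j$, at most $79$ of the events $B_{j,s}$ occur. Hence

$$\sum_{j,s}\pi_{j,s}\le79,\qquad\sum_s\rho_{j,s}\le79\quad\text{for every }j.\tag{12}$$

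We claim that, for $0\le e\le20\cdot2^{-j}$,

$${\Pr}_\xi(|L_{j,s}-\Gamma_J|\le e)\le\pi_{j,s}+2^je\,\rho_{j,s}.\tag{13}$$

By (8), the event on the left implies $|s-\Gamma_J|\le34\cdot2^{-j}$. Its intersection with $A_j$ therefore has probability at most $\pi_{j,s}$.

For the remaining part, fix all thresholds except $\xi_j$. The variable $x=20\cdot2^{-j}\xi_j$ is uniform on an interval of length $5\cdot2^{-j}$. As a function of $x$, $\Gamma_J$ is non-decreasing and 1-Lipschitz. It is locally constant outside $A_j$, since there it is continuous and takes its values among the finitely many constants $L_{i,s'}$, $i\ne j$.

Thus $L_{j,s}-\Gamma_J$ is non-decreasing in $x$, with derivative one outside $A_j$. The set of $x$ outside $A_j$ at which $|L_{j,s}-\Gamma_J|\le e$ has length at most $2e$. If this set is non-empty, the Lipschitz property shows that $B_{j,s}$ holds for every $x$. Integrating over the other thresholds proves (13).

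*Step 5: conclusion.* Integrate (11) over $\xi$ with the sample fixed. By (13),

$$|\widetilde\psi_n-E_\xi\Gamma_J|\le\sum_{j,s}\pi_{j,s}e_{j,s}+\sum_{j,s}\rho_{j,s}2^je_{j,s}^2.$$

The weights are deterministic. By Minkowski's inequality, (10) and (12), the $L^q$ norm of the right-hand side is at most

$$C\sqrt q\,r_n+C\sum_{j\ge1}\min\{q2^jr_n^2,\ 2^{-j}\}.$$

Splitting the sum at $2^{-j}=\sqrt q\,r_n$ bounds it by $C\sqrt q\,r_n$. Together with (9), this completes the proof. ∎

*Proof of Proposition 1.* For $k\ge1$, let $p_k=4^{-k}$ and $A_k=((-1)^k,0)$. Define $I(p)$ to be:

- the segment from $A_k$ to $(0,p_k)$ if $p=p_k$;
- the segment from $A_k$ to $(0,0)$ if $p_k<p<2p_k$;
- the whole square otherwise.

Let $\widehat p$ be the sample mean. Set $T_n=A_k$ if $\widehat p\ge5/\sqrt n$ and $\widehat p\in[3p_k/4,3p_k)$. These intervals are disjoint. In all other cases set $T_n=(0,0)$.

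By Chebyshev's inequality, $|\widehat p-p|\le1/\sqrt n$ with probability at least $3/4$. Suppose that this holds and that $p\in[p_k,2p_k)$. If $\widehat p<5/\sqrt n$, then $d(T_n,I(p))\le p_k\le6/\sqrt n$. Otherwise $|\widehat p-p|\le p/4$, so $T_n=A_k\in I(p)$. For the remaining values of $p$ there is nothing to check.

A bounded parameter with a uniformly consistent estimator is a uniform limit of expectations of bounded statistics. These are polynomials in $p$, so the parameter is continuous. The value of a continuous selection at $p_k$ belongs to both segments, and hence equals $A_k$. This contradicts continuity at $0$. ∎

### A.3 Proof of Lemma 1

We use the following properties of the cap. It satisfies

$$\min\{p,\kappa(t)\}\le\chi_t(p)\le\min\{p,2\kappa(t)\}.$$

Its derivative lies in $[0,1]$, equals one on $[0,\kappa(t)]$, vanishes beyond $2\kappa(t)$, and is $1/\kappa(t)$-Lipschitz.

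*Proof of (i).* Let $P\in\mathcal M$. Put $c_m=\sqrt m(\widetilde\Psi(P)-l(P))\ge0$ and

$$V'=G_{m,P}-Z_m-c_m-\epsilon_m.$$

By (W), $V_m\ge V'$ outside an event of probability at most $\epsilon_m$. By (4), $P(V'>t)\le\kappa(t)$. It follows that

$$\chi_t(p_t^+)\ge P(V'>t)-\min\{\epsilon_m,2\kappa(t)\},$$

$$\chi_t(p_t^-)\le P(V'<-t)+\min\{\epsilon_m,2\kappa(t)\}.$$

Integrating and using $EG_{m,P}=0$ gives

$$\begin{aligned}\sqrt m(f_m(P)-l(P))&\ge c_m+EZ_m+EV'-2\int_0^\infty\min\{\epsilon_m,2\kappa(t)\}\,dt\\&=-\epsilon_m-2\int_0^\infty\min\{\epsilon_m,2\kappa(t)\}\,dt.\end{aligned}$$

The last expression does not depend on $P$ and tends to zero. The argument for $u(P)$ is symmetric.

*Proof of (ii).* Define

$$\dot f_m=\nabla\widetilde\psi_m+m^{-1/2}\int_0^\infty\{\chi_t'(p_t^+)\nabla h_t^+-\chi_t'(p_t^-)\nabla h_t^-\}\,dt.$$

Write $s=m/n$. By Theorem 1 and Lemma 2, the terms involving $\widetilde\psi_m$ satisfy all the required bounds, with normalized remainder at most $C\sqrt s$.

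Fix $t$ and a sign, and drop them from the notation. Put $\widehat p=U_nh$. Since $\chi'(p)=0$ for $p>2\kappa$, Lemma 2 gives

$$\|\chi'(p)\nabla h\|_2\le\sqrt{2m\kappa},\qquad\|\chi'(p)\nabla h\|_4\le2m^{3/4}(2\kappa)^{1/4}.\tag{14}$$

It also gives $\|\widehat p-p\|_2\le\sqrt{sp}$. We claim that

$$\|\chi(\widehat p)-\chi(p)\|_2\le2\sqrt{s\kappa}.\tag{15}$$

If $p\le4\kappa$, this holds because $\chi$ is 1-Lipschitz. If $p>4\kappa$, the difference is at most $2\kappa$ in absolute value, and it vanishes unless $|\widehat p-p|>p/2$. It is therefore bounded by $4\kappa|\widehat p-p|/p$, which again gives (15).

Both $\kappa^{1/2}$ and $\kappa^{1/4}$ are integrable. Integrating (14) and (15) over $t$ proves the first three bounds.

Next consider $\|\chi(\widehat p)-\chi(p)-\chi'(p)P_n\nabla h\|_1$. It is at most $s+s/\kappa$, by Taylor's formula and Lemma 2. It is also at most $4\sqrt{s\kappa}$, by (14) and (15). We may therefore take

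$$\Delta(s)=C\sqrt s+2\int_0^\infty\min\big\{\sqrt s\,(1+1/\kappa(t)),\ 4\sqrt{\kappa(t)}\big\}\,dt.$$

This tends to zero with $s$, by dominated convergence.

*Proof of (iii).* Let $H_m=\sqrt mP_mD$. Since $\psi_{m,P}=\widetilde\Psi(P)=\beta$,

$$V_m=G_{m,P}+R_{m,P}-Z_m=H_m-Z_m+o_P(1).$$

Fix $M>0$. By (4), for large $m$ and all $t\le M$, we have $p_t^\pm\le\kappa(t)/2+\epsilon_m\le\kappa(t)$.

Let $[\cdot]_M$ denote clipping to $[-M,M]$, and put $h=\widetilde\psi_m+m^{-1/2}[V_m]_M$. Since $[V_m]_M=\int_0^M(h_t^+-h_t^-)\,dt$, (14) gives

$$\|\dot f_m-\nabla h\|_2\le2\int_M^\infty\sqrt{2\kappa(t)}\,dt.$$

Apply Lemma 2 to $h-P_mD$, noting that $\nabla(P_mD)=D$. This yields

$$\|\nabla h-D\|_2\le\|Z_m+[V_m]_M-H_m\|_2\le\|(|H_m-Z_m|-M)_+\|_2+o(1).$$

The sequence $H_m^2$ is uniformly integrable, by the central limit theorem and the constancy of its mean. So is $Z_m^2$. Let $m\to\infty$ and then $M\to\infty$. ∎

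### A.4 Proof of Theorem 2

*Step 1: $\Psi$ is a selection.* The function $F_0$ is bounded, and

$$|\Psi-F_J|\le\sum_{j>J}a_{j-1}/N_j\le2a_J/N_{J+1}.\tag{16}$$

So $\Psi$ is bounded. For $P\in\mathcal M$, we prove by induction that

$$d(F_j(P),I(P))\le a_{j+1}/2.\tag{17}$$

By the definition of $k_j$, this bound holds for $f_{k_j}$, and in particular for $F_0$. Suppose that (17) holds at $j-1$ and that $f_{k_j}\ge F_{j-1}$. Then

$$\min\{f_{k_j},F_{j-1}+a_j\}\le F_j\le f_{k_j}.$$

Since $F_{j-1}+a_j\ge l(P)$, (17) follows. The case $f_{k_j}<F_{j-1}$ is symmetric. Hence $\Psi(P)\in I(P)$.

*Step 2: linearizing one update.* Write $\nu=n^{-1/2}$ and $J=J_n$. It suffices to consider $J\ge1$. For all real $x$ and $e$, we claim that

$$|\Lambda_j(x+\nu e)-\Lambda_j(x)-w_j(|x|\vee\nu)\,\nu e|\le\nu c_j(1+e^2),\qquad c_j=\frac2{N_j}\min\Big\{1,\frac\nu{a_j}\Big\}.\tag{18}$$

The difference $w_j(y)-w_j(|y|\vee\nu)$ vanishes if $\nu\le a_j$. In general it lies between $0$ and $N_j^{-1}\log_+(\nu/|y|)$, whose integral over $\mathbb R$ is $2\nu/N_j$. Moreover, $y\mapsto w_j(|y|\vee\nu)$ is Lipschitz with constant $1/\{N_j(a_j\vee\nu)\}$. Integrating from $x$ to $x+\nu e$ proves (18).

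Since $a_{J-1}>\nu$, $N_j\ge1$ and $N_j\to\infty$,

$$\sum_{j=1}^Jc_j\le2\sum_{j=1}^JN_j^{-1}\exp(1+j-J)\longrightarrow0.\tag{19}$$

*Step 3: proof of (a).* Fix $P\in\mathcal P$, and define the deterministic numbers

$$x_j=f_{k_j}(P)-F_{j-1}(P),\qquad\lambda_{j,n}=w_j(|x_j|\vee\nu)\in[0,1].$$

Put $\zeta_j=\sqrt n(\widehat f_{k_j,n}-f_{k_j})$ and $Q_j=\sqrt n(\widehat F_j-F_j)$. Introduce the linear recursion

$$\overline Q_0=\zeta_0,\qquad\overline Q_j=(1-\lambda_{j,n})\overline Q_{j-1}+\lambda_{j,n}\zeta_j.\tag{20}$$

Each $\overline Q_j$ is a deterministic convex combination of $\zeta_0,\dots,\zeta_j$. Thus $\|\overline Q_j\|_2\le C$ by Lemma 1(ii).

The map $F\mapsto F+\Lambda_j(f-F)$ is 1-Lipschitz for every $f$. Replace $\widehat F_{j-1}$ by $F_{j-1}+\nu\overline Q_{j-1}$ in the definition of $\widehat F_j$, and apply (18) with $x=x_j$ and $e=\zeta_j-\overline Q_{j-1}$. We obtain

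$$|Q_j-\overline Q_j|\le|Q_{j-1}-\overline Q_{j-1}|+c_j\{1+(\zeta_j-\overline Q_{j-1})^2\}.$$

Hence $\|Q_J-\overline Q_J\|_1\le C\sum_{j\le J}c_j$.

Define $D_n(P)$ by running (20) up to $J$ with $\dot f_{k_j}(P)$ in place of $\zeta_j$. Lemma 1(ii) gives

$$\|D_n\|_2\le C,\qquad PD_n^4\le Ck_J,\qquad\|\overline Q_J-\sqrt nP_nD_n\|_1\le\Delta(k_J/n).$$

By (6), $k_J/n\le k_Ja_{J-1}^2\to0$. By (16), $\sqrt n|\Psi-F_J|\le2/N_{J+1}\to0$. Together with (19), these bounds prove (a). None of them depends on $P$.

*Step 4: proof of (b).* We first show that $D_n$ varies slowly with $n$. Let $n'\le n$ with $J_{n'}\ge1$, and put $\nu'=n'^{-1/2}$. The formula for $\lambda_{j,n}$ gives zero when $j>J_n$. So the recursions defining $D_n$ and $D_{n'}$ can be run to a common index, and

$$\|D_n-D_{n'}\|_2\le C\sum_j|\lambda_{j,n}-\lambda_{j,n'}|\le C\sum_j\{w_j(\nu)-w_j(\nu')\}.$$

The $j$th term of the last sum is $1/N_j$ times the logarithmic length of $[\nu,\nu']\cap[a_j,a_{j-1}]$. It vanishes for $j<J_{n'}$. Therefore

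$$\|D_n-D_{n'}\|_2\le C\log(n/n')/N_{J_{n'}}.\tag{21}$$

Fix $k\ge2$ and let $n'=\lfloor n/k\rfloor$. Compute $\sqrt{n'}\,\widehat\psi_{n'}$ on $k$ disjoint blocks, and let $\widehat\sigma_{n,k}$ be the empirical standard deviation of the results.

By (a), up to a uniform $o(1)$ in $L^1$, this is the empirical standard deviation of $k$ independent copies of $\sqrt{n'}P_{n'}D_{n'}$. These copies have variance $\sigma_{n'}^2$ and bounded fourth moments. Using (21), we get

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}\|\widehat\sigma_{n,k}-\sigma_n(P)\|_1\le Ck^{-1/4}.$$

Take $\widehat\sigma_n=\widehat\sigma_{n,k(n)}$, with $k(n)\to\infty$ slowly enough.

Now consider any sequence of distributions, and any subsequence along which $\sigma_n$ tends to some $\sigma\ge0$. By (a) and Lyapunov's theorem, $\sqrt n(\widehat\psi_n-\Psi)$ converges in law to $N(0,\sigma^2)$. Also $\widehat\sigma_n\to\sigma$ in probability. This proves the coverage statement with any fixed $\eta>0$ in place of $\eta_n$. A diagonal argument lets $\eta$ tend to zero.

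*Step 5: proof of (c).* When $I(P)$ is a singleton, (17) gives $|x_j|\le(a_j+a_{j+1})/2\le a_j$. Thus $\lambda_{j,n}=1$ for $j<J$. So $D_n(P)$ is a convex combination of $\dot f_{k_{J-1}}(P)$ and $\dot f_{k_J}(P)$, and it converges to $D$ by Lemma 1(iii).

Let $(P^{(t)})$ be a path through $P$ that is differentiable in quadratic mean, with score $s$. Let $t\downarrow0$ along any sequence, and put $n=\lfloor t^{-2}\rfloor$. By Le Cam's third lemma [17, Example 6.7 and Lemma 25.14], under $P^{(t)}$,

$$\sqrt n(\widehat\psi_n-\Psi(P))\rightsquigarrow N(P(Ds),PD^2).$$

By (a), under the same distributions, $\sqrt n(\widehat\psi_n-\Psi(P^{(t)}))$ is uniformly integrable and its mean tends to zero.

The difference of these two tight sequences is the deterministic sequence $\sqrt n(\Psi(P^{(t)})-\Psi(P))$, which is therefore bounded. If $v$ is one of its limit points, then $N(P(Ds)-v,PD^2)$ must have mean zero. Hence

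$$t^{-1}\{\Psi(P^{(t)})-\Psi(P)\}\longrightarrow P(Ds).$$

The tangent space of $\mathcal P$ is $L_0^2(P)$, so $D$ is the efficient influence curve. The limit law of $\sqrt n(\widehat\psi_n-\Psi(P^{(t)}))$ is $N(0,PD^2)$ along every path, which is regularity. ∎

### A.5 Proof of Corollary 2

*A moving target.* We compare observations within small cubes, in the spirit of [13]. Partition $[0,1]^d$ into $k=k(n)$ equal cubes, with $k=o(n)$ and $k^{-\alpha/d}=o(n^{-1/2})$. This is possible because $\alpha>d/2$.

Let $v(w)\in\mathbb R^p$ list the monomials of degree less than $\alpha$, in the coordinates that rescale the cube containing $w$ to $[0,1]^d$. Given observations $O_0,\dots,O_p$, let $V$ be the matrix with rows $v(W_1)^\top,\dots,v(W_p)^\top$. Set

$$a=k^p\,\mathbf 1\{W_0,\dots,W_p\text{ share a cube},\ X_1=\dots=X_p=0\},$$

$$H_1=aX_0\det V\,\big\{Y_0\det V-v(W_0)^\top{\rm adj}(V)(Y_1,\dots,Y_p)^\top\big\},\qquad H_2=aX_0^2(\det V)^2.$$

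With $B'=B^p(p!)^2$, the function

$$\omega_k(w)=E_P\{a(\det V)^2\,|\,W_0=w\}/B'$$

takes its values in $[0,1]$.

The expression in braces in $H_1$ vanishes when the $Y_i$ are the values at $W_i$ of one polynomial of degree less than $\alpha$. On each cube, $\theta_0$ is within $Ck^{-\alpha/d}$ of such a polynomial. Therefore

$$E_PH_1=B'E_P\{\omega_k(W)X(Y-\theta_0(W))\}+O(k^{-\alpha/d}),\qquad E_PH_2=B'E_P\{\omega_k(W)X^2\}.\tag{22}$$

Call a cube $S$ good if $P(W\in S,X=0)\ge c/(2k)$. The other cubes contribute at most $c/2$ to $E_P\{g(W)X^2\}$. Hence the good cubes contribute at least $c/2$ to $E_P\{X^2\}$.

On a good cube, the measure $kP(W\in\cdot\,,X=0)$ has mass at least $c/2$. After rescaling, it has density at most $B$. Since $\det V$ is a non-zero polynomial on $[0,1]^{dp}$, there is $\epsilon>0$ such that $\{|\det V|\le\epsilon\}$ has Lebesgue measure at most $\frac12\{c/(2B)\}^p$. Thus $B'\omega_k\ge\frac12\epsilon^2(c/2)^p$ on good cubes. It follows that

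$$E_P\{\omega_k(W)X^2\}\ge c'>0,\tag{23}$$

where $c'$ depends only on $(d,\alpha,B,c)$.

Define

$$I(P)=\{\Psi_\omega(P):0\le\omega\le1,\ E_P\{\omega(W)X^2\}\ge c'\}.$$

This is the continuous image of a non-empty, convex, weak-star compact set. It is therefore a compact interval. It is contained in $[-2/c',2/c']$ and contains $\Psi_{\omega_k}(P)$.

The conditional expectation of $H_1$ or $H_2$ given $i$ of its arguments is bounded by $Ck^{i-1}$. It vanishes unless these arguments share a cube, so its second moment is at most $Ck^{i-1}$. Hence $\nabla H_1$ and $\nabla H_2$ are uniformly bounded. The Hoeffding components of order $i\ge2$ of $U_nH_1$ and $U_nH_2$ have variance $O(k^{i-1}/n^i)=o(1/n)$.

For $n>p$, set $T_n=U_nH_1/\max\{U_nH_2,B'c'/2\}$. By (22), (23) and a Taylor expansion of the ratio,

$$T_n=\Psi_{\omega_k}(P)+P_n\varphi_{n,P}+o_P(n^{-1/2})$$

uniformly on $\mathcal M_\alpha$, where the functions $\varphi_{n,P}$ are centered and uniformly bounded. Condition (W) holds with $G_{n,P}=\sqrt nP_n\varphi_{n,P}$. Theorem 2 applies after rescaling.

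*The parameter $\Psi^{\rm VI}$.* In both counterexamples, $W$ is uniform and $Y\in\{-1,1\}$. Write $w^1$ for the first coordinate of $w$, and let $\lambda=\frac12\delta_0+\frac12{\rm Unif}[-1,1]$.

On $\{w^1\le1/2\}$, let $X$ have conditional law $\lambda$. Elsewhere, let $X=0$ with probability $\epsilon$, and let it be uniform on $[0,1]$ otherwise. Set $E(Y|X,W)=\mathbf 1\{X=0\}\eta(W)$. Take for $\eta$ either zero, or a small fixed non-negative smooth bump supported in $\{w^1>1/2\}$.

Both distributions belong to $\mathcal M_\alpha$, and their total variation distance is at most $\epsilon$. Their values of $\Psi^{\rm VI}$ differ by at least $\frac12(1-\epsilon)\int\eta$. Taking $\epsilon=n^{-2}$ rules out uniform consistency.

*The parameter $b$.* We use a mixture argument of the kind found in [14]. Set $E(Y|X,W)=X\mathbf 1\{W^1\le1/2\}$, and let $X$ have conditional law $(1+\sigma(W)x/2)\lambda(dx)$. If $\sigma=0$, then $b=1/2$.

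Alternatively, divide $\{w^1\le1/2\}$ into $n^3$ cells of equal measure. Give $\sigma$ an independent uniform sign on each cell, and let $\sigma=0$ elsewhere. The conditional variances of $X$ on the two halves of the cube are $23/144$ and $24/144$. So $b=23/47$ for every choice of signs.

All these distributions belong to $\mathcal M_\alpha$. On the event that no cell contains two observations, the mixture over signs agrees with the law of the sample for $\sigma=0$. This event has probability tending to one, which rules out uniform consistency. ∎
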